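# Algebraic relations among the spectral data of random CMV matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Verblunsky coefficients be i.i.d., with an arbitrary distribution whose support $S$ is a compact subset of the unit disk containing at least two points. We prove that the atoms and masses of the orthogonality measure are almost surely algebraically independent if and only if $S\cup\{-1\}$ is not contained in a line. For the spectral measure of $\delta_0$ under the extended CMV matrix, the criterion is that $S$ is not contained in a line. Independence follows from a Hölder bound on polynomial resonances of every order.

## 1. Introduction

This paper determines when the eigenvalues and spectral masses of a CMV matrix with compactly supported i.i.d. coefficients satisfy an algebraic relation (Theorem 1), and bounds the chance that they nearly satisfy one (Theorem 2).

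CMV matrices [2] represent multiplication by $z$ in the theory of orthogonal polynomials on the unit circle; see [3]. For i.i.d. coefficients with an arbitrary nontrivial compactly supported distribution, localization is proved by Zhu [1], using the method of [5]; see also the earlier work [4]. So even a sequence of coin tosses produces a spectral measure $\sum m_j\delta_{z_j}$. The proof in [1] excludes one kind of coincidence, namely close eigenvalues of two neighboring boxes. We ask about all the others: *can finitely many of the numbers $z_j,m_j$ satisfy a polynomial equation?*

A singular distribution offers no continuous parameter to average over, and relations do occur: real coefficients give a spectrum symmetric under conjugation. We show that a relation exists exactly when all the coefficients lie on one line, counting the boundary coefficient $\alpha_{-1}=-1$ in the half-line case. For example, let $\alpha_n\in\{0,i/2\}$, $n\geq 0$, be chosen by coin tosses. Every moment $\sum_j m_jz_j^n$ then lies in $\mathbb Q(i)$, but almost surely $z_1,m_1,z_2,m_2,\dots$ are algebraically independent.

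The closest earlier results concern the Anderson model. For singular potentials, they control one eigenvalue near a fixed energy [6, 7], or the spacings and local statistics of nearby eigenvalues [8, 9]. Joint distributions of several eigenvalues are bounded in [10] under a condition on the eigenfunction profiles. Integer combinations of eigenvalues, or of their square roots, are studied as small denominators in [11–13]. The works [10–13] assume that the potential has a density. We know of no earlier result for arbitrary polynomials in several eigenvalues and masses.

The main new ingredient is a non-concentration estimate for the decaying solution and its derivative at several spectral parameters at once (Proposition 4.2). It is related to Guivarc'h's regularity theorem for stationary measures [14]. That theorem does not suffice here, because our group is not reductive and the exponent must stay uniform when the spectral parameters collide.

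The plan is as follows.

- Section 2 sets up the model and states the results.
- Section 3 reduces them to a key statement, Theorem 3.
- Section 4 proves the contraction and non-concentration estimates.
- Section 5 proves Theorem 3.
- Appendix A computes the Zariski closure of the transfer matrices.

## 2. Model and main results

### 2.1. CMV matrices

For $\alpha_n$ in the unit disk $\mathbb D$, put $\rho_n=(1-|\alpha_n|^2)^{1/2}$ and

$$\Theta_n=\begin{pmatrix}\bar\alpha_n&\rho_n\\ \rho_n&-\alpha_n\end{pmatrix}\ \text{ on }\ell^2(\{n,n+1\}),\qquad \mathcal L=\bigoplus_{n\text{ even}}\Theta_n,\qquad \mathcal M=\bigoplus_{n\text{ odd}}\Theta_n .$$

The extended CMV matrix is $\mathcal E=\mathcal L\mathcal M$. Setting $\alpha_{-1}=-1$ decouples it, and the part acting on $n\ge0$ is the CMV matrix $\mathcal C$. The spectral measure of $\delta_0$ for $\mathcal C$ is the measure whose orthonormal polynomials $\varphi_n$ have Verblunsky coefficients $\alpha_0,\alpha_1,\dots$ [3, Chapter 4].

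### 2.2. Random CMV matrices

Throughout, $\alpha_n=\omega_n$ are i.i.d. with law $\mu$, and $S=\operatorname{supp}\mu$ is a compact subset of $\mathbb D$ with at least two points. We treat two cases together:

$$\mathcal U_\omega=\mathcal E_\omega,\quad S^*=S,\qquad\text{or}\qquad \mathcal U_\omega=\mathcal C_\omega,\quad S^*=S\cup\{-1\}.$$

Almost surely $\mathcal U_\omega$ has pure point spectrum. For $\mathcal E_\omega$ this is [1, Theorem 1], since the finite exceptional set there carries no continuous spectrum. For $\mathcal C_\omega$ see Remark 1.

Let $\eta_\omega$ be the spectral measure of $\delta_0$. Every eigenvalue $z$ is simple and has positive *mass* $m(z)=\eta_\omega(\{z\})$ (Lemma 3.1).

A set is *collinear* if it lies on a straight line. If $S$ is not collinear, put $\mathcal D=\emptyset$. If $S$ lies on a line at distance $\delta$ from $0$, put

$$\mathcal D=\{1,-1\}\cup\{z\in\partial\mathbb D:|z-1|=2\delta\}.$$

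### 2.3. Main results

**Theorem 1 (Algebraic independence).** *Fix a countable subfield $\mathbb K\subset\mathbb C$. The following hold almost surely.*

1. *If $S^*$ is not collinear, the numbers $z,m(z)$, with $z$ running over all eigenvalues of $\mathcal U_\omega$, are algebraically independent over $\mathbb K$.*
2. *If $S^*$ is collinear, the eigenvalues outside $\mathcal D$ form infinitely many pairs $z,\bar z$, so the eigenvalues are algebraically dependent. The numbers $z,m(z)$, with $z$ running over the eigenvalues outside $\mathcal D$ with $\operatorname{Im}z>0$, are algebraically independent over $\mathbb K$.*

**Definition 1.** A finite union of closed arcs $\mathcal I\subset\partial\mathbb D\setminus\mathcal D$ is *admissible* if either $S^*$ is not collinear or $\mathcal I\subset\{\operatorname{Im}z>0\}$. For such $\mathcal I$ and $B\subset\mathbb C^{2k}$, put

$$\nu_k(B)=\mathbb E\sum m(z_1)\cdots m(z_k)\,\mathbf 1_B\big(z_1,m(z_1),\dots,z_k,m(z_k)\big),$$

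where the sum is over $k$-tuples of distinct eigenvalues in $\mathcal I$.

Thus $\nu_k$ describes $k$ independent samples from $\eta_\omega$, on the event that they are distinct and lie in $\mathcal I$. If $S$ is not collinear, the whole circle is admissible. For a polynomial $F$, let $\|F\|$ be the largest modulus of a coefficient.

**Theorem 2 (Polynomial resonances).** *Let $\mathcal I$ be admissible and $k,d\ge1$. There are $C,\kappa>0$ such that, for every nonzero complex polynomial $F$ of degree at most $d$ in $2k$ variables and every $\epsilon>0$,*

$$\nu_k\{|F|\le\epsilon\|F\|\}\le C\epsilon^\kappa .$$

**Corollary 1.** *The following hold almost surely.*

1. *Let $\mathcal I$ be admissible. There is a nonrandom $\tau=\tau(\mu,\mathcal I,k,d)$ such that, for each tuple of distinct eigenvalues in $\mathcal I$,*
$$\inf_F\ \|F\|^{\tau}\,|F(z_1,m(z_1),\dots,z_k,m(z_k))|>0,$$
*where $F$ runs over the nonzero integer polynomials of degree at most $d$.*
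2. *Let $S^*$ be non-collinear. Every unitary commuting with $\mathcal U_\omega$ is a strong limit of powers of $\mathcal U_\omega$. In particular, if $\Psi_z$ are the normalized eigenvectors, then for all sites $p,q$,*
$$\sup_{t\in\mathbb Z}|\langle\delta_p,\mathcal U_\omega^t\delta_q\rangle|=\sum_z|\Psi_z(p)\Psi_z(q)|.$$

So for non-collinear $S^*$, the eigenfunction bound used to prove dynamical localization is an equality.

Below, $C,c>0$ denote constants depending only on $\mu,\mathcal I,k$, and on $d$ where it appears. They may change from line to line.

## 3. Theorem 3 implies Theorems 1 and 2

Subsections 3.1–3.3 collect deterministic facts. The key statement and the reductions are in Subsection 3.4.

### 3.1. Solutions and eigenvectors

For $z=\zeta^2\in\partial\mathbb D$, the normalized Szegő matrix is

$$M_z(\alpha)=\frac1{\rho\zeta}\begin{pmatrix}z&-\bar\alpha\\-\alpha z&1\end{pmatrix}\in SU(1,1).$$

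On vectors $(v_n,\bar v_n)^T$ it gives the recursion

$$v_{n+1}=\rho_n^{-1}\big(\zeta v_n-\bar\alpha_n\overline{\zeta v_n}\big).\tag{3.1}$$

The map $T_n:v_0\mapsto v_n$ is real-linear on $\mathbb C=\mathbb R^2$, with determinant one. A *solution* is a nonzero sequence obeying (3.1). For $\mathcal E$ it is indexed by $\mathbb Z$. For $\mathcal C$ it is indexed by $n\ge0$ and we require $v_0\in\mathbb R$, so that $v_n=v_0\zeta^{-n}\varphi_n(z)$.

**Lemma 3.1.** *A point $z$ is an eigenvalue if and only if it has a solution with $\sum|v_n|^2=1$. It is then simple, and $m(z)=|v_0|^2>0$. The eigenvector is $\Psi(n)=\zeta^{1/2}v_n$ for even $n$ and $\Psi(n)=\overline{\zeta^{1/2}v_n}$ for odd $n$.*

*Proof.* With $u_n=\zeta^{1/2}v_n$, (3.1) is equivalent to $\Theta_n(\bar u_n,u_{n+1})^T=\zeta(u_n,\bar u_{n+1})^T$. So $v$ is a solution exactly when $\mathcal M\Psi=\zeta\bar\Psi$ and $\mathcal L\bar\Psi=\zeta\Psi$, and these imply $\mathcal U\Psi=z\Psi$.

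Conversely, $\mathcal L$ and $\mathcal M$ are symmetric and unitary, so $\Psi\mapsto\overline{\zeta^{-1}\mathcal M\Psi}$ is an antilinear involution of the eigenspace. Its fixed vectors span the eigenspace and satisfy the two equations above. Since $\det T_n=1$, an $\ell^2$ solution is unique up to a real factor and vanishes nowhere. ∎

### 3.2. Möbius maps

The phases $\xi_n=v_n/\bar v_n$ obey $\xi_{n+1}=g^z_{\alpha_n}(\xi_n)$, where

$$g^z_\alpha(w)=\frac{zw-\bar\alpha}{1-\alpha zw}.$$

Let $G_{i,n}=G^z_{i,n}$ be the Möbius map carrying phases at site $i$ to site $n$, and put $G_n=G_{0,n}$. A prime denotes the derivative in $w$. A dot denotes the derivative in the spectral parameter, which we call $y$ when it varies. From (3.1),

$$|G'_{i,n}(\xi_i)|=|v_i|^2/|v_n|^2.\tag{3.2}$$

For a Möbius map put $\mathcal NG=G''/(2G')$. We use three elementary identities:

$$\frac1{\xi-w}=\mathcal NG(w)+\frac{G'(w)}{G(\xi)-G(w)},\tag{3.3}$$

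$$(G(\xi)-G(w))^2=G'(\xi)G'(w)(\xi-w)^2,\tag{3.4}$$

$$\mathcal N(G\circ H)=\mathcal NH+H'\cdot(\mathcal NG)\circ H.\tag{3.5}$$

### 3.3. The collinear symmetry

Suppose $S\subset\{\alpha:\operatorname{Im}(\bar\lambda\alpha)=\delta\}$ with $|\lambda|=1$. Let $h_z$ be the Möbius map of

$$H_z=\frac1{2i\zeta}\begin{pmatrix}2i\delta z&\bar\lambda(z-1)\\ \lambda(z-1)&2i\delta\end{pmatrix}.$$

**Lemma 3.2.** *For $\alpha\in S$ and $z\neq0$ we have $H_zM_z(\alpha)=M_{1/z}(\alpha)H_z$, where the root of $1/z$ is $1/\zeta$. For $z\in\partial\mathbb D\setminus\mathcal D$, the matrix $H_z$ is invertible and preserves vectors of the form $(v,\bar v)^T$. For such $z$, $h_z(1)=1$ if and only if $-1$ lies on the line.*

*Proof.* The identity follows by multiplying out and using $\bar\lambda\alpha-\lambda\bar\alpha=2i\delta$. For $\zeta=e^{i\theta/2}$, the matrix $H_z$ acts by $v\mapsto\delta\zeta v+\bar\lambda\sin(\theta/2)\bar v$, with determinant $\delta^2-\sin^2(\theta/2)$. Finally, $h_z(1)=1$ reads $(z-1)(2i\delta+\bar\lambda-\lambda)=0$. ∎

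### 3.4. Key statement and proof of the main results

Write $\nabla_jF=(\partial_{z_j}F,\partial_{m_j}F)$.

**Theorem 3.** *Let $\mathcal I$ be admissible and $k\ge1$. There are $C,\kappa_0>0$ with the following property. If the first and second partial derivatives of a polynomial $F$ have modulus at most $1$ on the closed unit polydisk, then for $0<\epsilon<1$,*

$$\nu_k\Big\{|F|\le\epsilon,\ \min_j|\nabla_jF|\ge\epsilon^{\kappa_0}\Big\}\le C\epsilon^{\kappa_0}.$$

Sections 4 and 5 prove this theorem. We first draw its consequences.

*Proof of Theorem 2.* We induct on $k+d$; constant polynomials are trivial. Let $\|F\|=1$ and let $\epsilon$ be small. Let $b_j$ be the largest modulus of a coefficient of a monomial containing $z_j$ or $m_j$.

Suppose $b_j\le\epsilon^{\kappa_0/3}$ for some $j$. Deleting those monomials gives a polynomial $\tilde F$ in $k-1$ pairs of variables, with $\|\tilde F\|=1$. On the support of $\nu_k$, $|F|\le\epsilon$ implies $|\tilde F|\le C\epsilon^{\kappa_0/3}$. The masses sum to at most one, so the corresponding marginal of $\nu_k$ is dominated by $\nu_{k-1}$. The induction hypothesis applies.

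Otherwise, each $\nabla_jF$ has a component of norm at least $\epsilon^{\kappa_0/3}$ and degree at most $d-1$. By induction, $\min_j|\nabla_jF|\ge\epsilon^{2\kappa_0/3}$ outside a set of $\nu_k$-measure $C\epsilon^c$. On the remaining set, apply Theorem 3 to $F/C$. ∎

*Proof of Theorem 1.* Theorem 2 gives $\nu_k\{F=0\}=0$. All masses are positive, so almost surely the data of no tuple of distinct eigenvalues in $\mathcal I$ form a zero of $F$. Apply this to the countably many nonzero polynomials over $\mathbb K$ and to an exhausting sequence of admissible sets. This proves both independence statements for eigenvalues outside $\mathcal D$.

In case (1), $\mathcal D\ne\emptyset$ is possible only for $\mathcal U=\mathcal C$. Lemma A.2 then shows that almost surely $\mathcal D$ contains no eigenvalue.

In case (2), Lemma 3.2 turns an $\ell^2$ solution at $z\notin\mathcal D$ into one at $\bar z$. There are infinitely many eigenvalues because the spectrum is simple and pure point. ∎

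*Proof of Corollary 1.* For large $\tau$, Theorem 2 gives $\sum_F\nu_k\{|F|\le\|F\|^{-\tau}\}<\infty$. The Borel–Cantelli lemma and $\nu_k\{F=0\}=0$ give (1).

In (2), the eigenvalues are multiplicatively independent. By Kronecker's theorem, $\{(z_1^t,\dots,z_k^t):t\in\mathbb Z\}$ is dense in $(\partial\mathbb D)^k$ for distinct eigenvalues $z_j$. A commuting unitary is diagonal in the basis $\Psi_z$, so it is a strong limit of powers. Choosing its phases to align the terms $\Psi_z(p)\overline{\Psi_z(q)}$ gives the formula. ∎

## 4. Uniform contraction and uniform non-concentration

Let $\hat{\mathcal I}$ be the union of $\mathcal I$ and its complex conjugate. Put $\mathcal J=\hat{\mathcal I}$ if $S$ is not collinear, and $\mathcal J=\hat{\mathcal I}\cap\{\operatorname{Im}z>0\}$ if it is.

### 4.1. The two estimates

The first estimate is standard and goes back to Le Page.

**Lemma 4.1.** *There is $s_0\in(0,1]$ such that $\mathbb E|G_n'(w)|^s\le Ce^{-cs|n|}$ for all $0<s\le s_0$, $z\in\hat{\mathcal I}$, $|w|=1$ and $n\in\mathbb Z$.*

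*Proof.* By Lemma A.1, the group generated by the $M_z(\alpha)$ is noncompact and strongly irreducible. Furstenberg's theorem [15, Part A, Chapters II–III] then says that $|n|^{-1}\mathbb E\log|T_nv|$ has a positive limit as $n\to\pm\infty$, uniformly in $|v|=1$.

By (3.2), in each direction there is an $n$ with $\sup_w\mathbb E\log|G_n'(w)|<0$. Hence $\sup_w\mathbb E|G_n'(w)|^s<1$ for some small $s$, and this persists near $z$. The chain rule and independence give exponential decay there. Compactness and Jensen's inequality finish the proof. ∎

For $z_1,\dots,z_k\in\mathcal I$, let $\Delta$ be the minimum of $1$ and the numbers $|z_i-z_j|$, $i\ne j$. If $S$ is collinear, include the numbers $|z_i-\bar z_j|$ in the minimum.

**Proposition 4.2.** *Let $P\ge2$ and $\Delta\ge1/P$. Let $w_j(y)$ be analytic near $z_j$, with $|w_j(z_j)|=1$ and $|\dot w_j(z_j)|\le P$. Put $Z_{j,n}(y)=\mathcal NG^y_n(w_j(y))$. If $a,p_j,q_j\in\mathbb C$ and $\max_j(|p_j|+|q_j|)\ge1/P$, then for all $n\ge1$ and $r>0$,*

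$$\mathbb P\Big\{\Big|a+\sum_j\big(p_jZ_{j,n}(z_j)+q_j\dot Z_{j,n}(z_j)\big)\Big|\le r\Big\}\le P^C(r^c+e^{-cn}).$$

To make the exponent uniform, we embed the problem in a compact family in which the points may coincide.

### 4.2. Several spectral parameters at once

For $\mathbf y\in\hat{\mathcal I}^{2k}$, let $J$ be the upper bidiagonal matrix with diagonal $\mathbf y$ and ones above it. Put

$$R=\mathbb C[J]\cong\mathbb C[y]\Big/\prod_i(y-y_i),$$

with the operator norm. The basis $1,J,\dots,J^{2k-1}$ depends continuously on $\mathbf y$. The entries of $f(J)$ are the divided differences $f[y_i,\dots,y_j]$ (Opitz's formula).

Let $\mathcal W$ be the set of $W\in R$ whose diagonal entries have modulus one. Starting from $W_0=W\in\mathcal W$, $D_0=1$, $X_0=0$, define

$$\begin{aligned}W_{n+1}&=(JW_n-\bar\alpha_n)(1-\alpha_nJW_n)^{-1},&D_{n+1}&=\rho_n^2J(1-\alpha_nJW_n)^{-2}D_n,\\ t_n&=\alpha_nJ(1-\alpha_nJW_n)^{-1},&X_{n+1}&=X_n+D_nt_n.\end{aligned}$$

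By (3.5), $W_n,D_n,X_n$ are $G_n,G_n',\mathcal NG_n$ evaluated at $(z,w)=(J,W)$. Multiplying the matrices $\zeta M_z(\alpha_i)$ at $z=J$ gives $P_1,\dots,P_4\in R$, of norm at most $e^{Cn}$, such that

$$W_n=(P_1W+P_2)(P_3W+P_4)^{-1},\quad D_n=J^n(P_3W+P_4)^{-2},\quad P_1P_4-P_2P_3=J^n.\tag{4.1}$$

Put $\Gamma_n=\sum_{i\ge n}\|D_i\|(1+\|t_i\|)$.

**Lemma 4.3.** *There are $n_0\ge1$, $s_1>0$ and a continuous function $V\ge1$, with $c\|W\|^c\le V(W)\le C\|W\|$, such that uniformly in $\mathbf y$ and $W\in\mathcal W$,*

$$\mathbb EV(W_{n_0})\le\tfrac12V(W)+C,\qquad \sup_n\mathbb EV(W_n)\le CV(W),\qquad \mathbb E\Gamma_n^{s_1}\le CV(W)e^{-cn}.$$

*In particular, $X=\lim X_n$ exists almost surely.*

*Proof.* Give the entry $W_{ab}$ the weight $b-a$. Fix $n$, and let $e_i$ be the diagonal entries of $P_3W+P_4$. Thus $|e_i|^{-2}=|(G_n^{y_i})'(W_{ii})|$. Expanding the triangular inverse in (4.1) gives, for $i<j$,

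$$(W_n)_{ij}=\frac{y_i^n}{e_ie_j}W_{ij}+\Pi_{ij}.$$

Here $\Pi_{ij}$ is a polynomial in the off-diagonal entries of weight less than $j-i$. Each of its monomials has total weight at most $j-i$, and its coefficients are bounded in terms of $n$.

Let $V_r(W)=\sum_{j-i=r}|W_{ij}|^{s_0/r}$. By Lemma 4.1 and the Cauchy–Schwarz inequality, for a large $n_0$,

$$\mathbb EV_r(W_{n_0})\le\tfrac14V_r(W)+C\Big(1+\sum_{r'<r}V_{r'}(W)\Big).$$

So $V=1+\sum_{r\geq 1}\vartheta^rV_r$ satisfies the first inequality if $\vartheta$ is small. The same expansion gives $V(W_n)\le CV(W)$ for $n\le n_0$. Iteration gives the second inequality.

An entry of $D_n$ is a sum of at most $C(n+1)^{2k}$ products, since its factors are triangular. Each product has at most $2k-1$ off-diagonal entries and at most $2k$ runs of diagonal entries. The runs have total length at least $n-2k$, and Lemma 4.1 applies to each of them. An off-diagonal entry at step $i$ is at most $C\|W_i\|^C$, and so is $\|t_i\|$. For small $s_1$, Hölder's inequality gives

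$$\mathbb E\big[\|D_n\|(1+\|t_n\|)\big]^{s_1}\le CV(W)(n+1)^{2k}e^{-cn}.$$

Summing over $n$ proves the third inequality. ∎

### 4.3. Absence of atoms

**Lemma 4.4.** *If $\mathbf y\in\mathcal J^{2k}$ and $\Lambda\ne0$ is a linear functional on $R$, then $\Lambda(X)$ has no atoms.*

*Proof.* We follow Furstenberg's argument for stationary measures; compare [16]. The projective line $\mathbf P^1(R)$ consists of the pairs generating the unit ideal, modulo units. It is an irreducible complex variety of dimension $2k$, on which $SL_2(R)$ acts transitively.

By (4.1), $G_n^{-1}(\infty)=[1+WX_n:X_n]$. Hence $g_{\alpha_0}^{-1}\cdots g_{\alpha_{n-1}}^{-1}(\infty)$ converges almost surely to $[1+WX:X]$. The law $\sigma$ of this limit satisfies

$$\sigma(Y)=\int\sigma(g_\alpha Y)\,d\mu(\alpha).\tag{4.2}$$

An atom of $\Lambda(X)$ would give positive measure to a proper subvariety. Among the irreducible closed subvarieties of positive measure, take those of least dimension. Any two of them meet in a null set, so their largest measure is attained, and by finitely many of them.

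By (4.2), this finite family is permuted by $g_\alpha$ for $\mu$-a.e. $\alpha$. By continuity, its union is invariant for every $\alpha\in S$. Its stabilizer is Zariski closed, hence equal to $SL_2(R)$ by Lemma A.3. This contradicts transitivity. ∎

### 4.4. The Hölder bound

The next argument uses a drift function, in the spirit of [17].

**Lemma 4.5.** *For $\mathbf y\in\mathcal J^{2k}$, $W\in\mathcal W$, $\|\Lambda\|=1$, $a\in\mathbb C$ and $r>0$,*

$$\mathbb P\{|a+\Lambda(X)|\le r\}\le C\|W\|^Cr^c .$$

*Proof.* Choose $V_*$ so large that $\mathbb EV(W_{n_0})\le\frac34V(W)$ outside $\mathcal W_0=\{V\le V_*\}$. Let $\tau_0$ be the first multiple $n\geq0$ of $n_0$ with $W_n\in\mathcal W_0$. Iterating this inequality gives

$$\mathbb P\{\tau_0>n\}\le CV(W)e^{-cn}.\tag{4.3}$$

Put

$$\Lambda_n=\Lambda(D_n\,\cdot),\qquad a_n=a+\Lambda(X_n),\qquad U_n=\frac{\|\Lambda_n\|}{\|\Lambda_n\|+|a_n|}.$$

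The triple $(W_n,\Lambda_n,a_n)$ is a Markov chain. Moreover,

$$a_\infty:=a+\Lambda(X)=a_n+\Lambda_n(X^{(n)}),$$

where $X^{(n)}$ is $X$ restarted from $W_n$ at time $n$.

*Step 1: contraction of $U_n$.* The triples $(\mathbf y,W,\Lambda)$ with $W\in\mathcal W_0$ and $\|\Lambda\|=1$ form a compact set. On it the law of $\Lambda(X)$ is weakly continuous, because $X_n\to X$ in probability uniformly. Lemma 4.4 therefore shows that $\mathbb P\{|a_\infty|\le r\}\to0$ as $r\to0$, uniformly on this set and in $a$.

We have $\|\Lambda_n\|\le\Gamma_n$ and $|a_\infty-a_n|\le\Gamma_n$, so $U_n\le\min(1,\Gamma_n/|a_\infty|)$. Also $1/U_0=1+|a|\le1+\Gamma_0+|a_n|$. Hence

$$\sup_{n\ge n_1}\frac{U_n}{U_0}\le\Gamma_{n_1}+(1+\Gamma_0)\min\Big(1,\frac{\Gamma_{n_1}}{|a_\infty|}\Big).$$

As $n_1\to\infty$, the right side tends to zero in probability, uniformly. It is at most $1+2\Gamma_0$, which has a bounded moment of order $s_1$. So, with $s=s_1/2$, we can fix a multiple $n_1$ of $n_0$ such that

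$$\mathbb E\sup_{n\ge n_1}U_n^s\le\tfrac12U_0^s\qquad\text{whenever }W\in\mathcal W_0.\tag{4.4}$$

By homogeneity in $(\Lambda,a)$, this holds for all $\Lambda\ne0$.

*Step 2: iteration.* Now let $W$ be arbitrary. Let $\tau_{j+1}$ be the first multiple $n\ge\tau_j+n_1$ of $n_0$ with $W_n\in\mathcal W_0$. The strong Markov property and (4.4) give $\mathbb EU_{\tau_j}^s\le2^{-j}$.

If $|a_\infty|\le\|\Lambda_{\tau_j}\|$, then $U_{\tau_j}(2+\|X^{(\tau_j)}\|)\ge1$. Since $W_{\tau_j}\in\mathcal W_0$, this has probability at most $C2^{-j}$ by Lemma 4.3.

By (4.3) and Lemma 4.3, the increments $\tau_{j+1}-\tau_j$ have a uniformly bounded conditional exponential moment. So for $j\geq1$ we have $\tau_j\le Cj$ outside an event of probability $CV(W)2^{-j}$. By (4.1),

$$\|\Lambda_n\|\ge\|D_n^{-1}\|^{-1}\ge ce^{-Cn}\|W\|^{-2}.$$

Therefore $\mathbb P\{|a_\infty|\le e^{-Cj}\|W\|^{-2}\}\le C\|W\|2^{-j}$ for all $j\ge1$, which proves the lemma. ∎

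*Proof of Proposition 4.2.* Normalize $\max_j(|p_j|+|q_j|)=1$, which multiplies $r$ by at most $P$. Take $\mathbf y=(z_1,z_1,\dots,z_k,z_k)$. By Hermite interpolation, the isomorphism $f\mapsto(f(z_j),\dot f(z_j))_j$ from $R$ to $\mathbb C^{2k}$ and its inverse have norm at most $P^C$.

The functions $w_j$ thus define $W\in\mathcal W$ with $\|W\|\le P^C$. The sum in the proposition is $\Lambda(X_n)$, with $P^{-C}\le\|\Lambda\|\le P^C$. By Lemma 4.3, $\|X-X_n\|\le e^{-cn}$ outside an event of probability $P^Ce^{-cn}$. It remains to bound the probability with $X$ in place of $X_n$. If all $z_j\in\mathcal J$, this is Lemma 4.5.

Otherwise $S$ is collinear, and we reflect each $z_j$ with $\operatorname{Im}z_j<0$. Lemma 3.2 gives $h_y\circ G_n^y=G_n^{1/y}\circ h_y$. By (3.5), with $w=w_j(y)$,

$$Z_{j,n}(y)=\mathcal Nh_y(w)+h_y'(w)\,\mathcal NG_n^{1/y}(h_y(w))-(G_n^y)'(w)\,\mathcal Nh_y(G_n^y(w)).$$

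At $y=z_j$, the last term and its $y$-derivative are $O(\|D_n\|\|W_n\|)$, so they tend to zero in probability. In the limit, $(Z_j,\dot Z_j)$ is therefore a nonrandom affine image of the corresponding pair for the point $\bar z_j$ and the function $h_{1/y}(w_j(1/y))$. The linear part is triangular, and it and its inverse have norm at most $CP$. The reflected points lie in $\mathcal J$ and are $\Delta$-separated, so the previous case applies. ∎

## 5. Proof of Theorem 3

The idea is to reveal the coefficients to the left of a distant site $N$. With high probability, this determines each eigenvalue of appreciable mass up to a small correction, and its mass as well. To first order, the two corrections are an invertible affine function of the pair $(Z,\dot Z)$ built from the unrevealed coefficients. A resonance then forces an approximate linear relation among these pairs, which Proposition 4.2 makes unlikely.

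The integer $\ell$ is always large. For $\mathcal C$, statements about negative sites should be ignored.

### 5.1. Stability of contraction

**Lemma 5.1.** *Let $|z|=|w|=1$, $P\geq1$ and $w_n(y)=G_n^y(w)$. Suppose that at $y=z$,*

$$|G'_{i,n}(w_i)|\le Pe^{-c_0(n-i)}\qquad(0\le i\le n\le b).$$

*Then for complex $|y-z|\le c/(bP)$ and the same $i,n$, we have $|w_n(y)-w_n(z)|\le CP|y-z|$. Each $|G'_{i,n}(w_i)|$ changes by a factor of at most $2$, and $|\mathcal NG_{i,n}(w_i)|\le CP$. Here $c,C$ also depend on $c_0$. The same holds from any starting site and in either direction.*

*Proof.* The one-step maps and their inverses are analytic in a fixed neighborhood of $\partial\mathbb D\times\partial\mathbb D$, with $w$-derivative bounded above and below. So $d_n=|w_n(y)-w_n(z)|$ satisfies, while it is small,

$$d_{n+1}\le|(g^z_{\alpha_n})'(w_n(z))|(1+Cd_n)d_n+C|y-z|.$$

If $d_i\le c'/b$ for all $i<n$, with $c'$ small, the factors $1+Cd_i$ have product at most $2$. Then $d_n\le CP|y-z|\le c'/b$, which closes the induction. Each one-step derivative changes by a factor $1+O(c'/b)$. The last bound follows from (3.5). ∎

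### 5.2. The good set $\Omega_\ell$

The next proof confines $z$ to a few short arcs determined by one box, and then uses independence outside the box. This follows the scheme of [5] and [1, Section 5].

**Lemma 5.2.** *There are events $\Omega_\ell$, increasing in $\ell$, with $\mathbb P(\Omega_\ell)\ge1-Ce^{-c\ell}$, on which the following holds. Let $v$ be a solution at $z\in\mathcal I$ with $|v_n|^2\le e^\ell|v_0|^2$ for $|n|\le\ell^3$. Then*

$$|v_n|^2\le e^{C\ell-c|n-i|}|v_i|^2\quad\text{if }0\le i\le n\le\ell^2\text{ or }-\ell^2\le n\le i\le0.\tag{5.1}$$

*Proof.* It suffices to construct the events for each $\ell$ separately and then intersect over all larger scales. Let $n_*=C_0\ell$, with $C_0$ a large integer.

For $\mathcal C$, put $\mathcal Z=\{z\in\mathcal I:|\varphi_{n_*}(z)|^2\le e^\ell\}$. For $\mathcal E$, write $T_\pm=T_{\pm n_*}$ and $\Sigma=T_+^TT_++T_-^TT_-$, and put

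$$\mathcal Z=\{z\in\mathcal I:\det\Sigma\le2e^\ell\operatorname{tr}\Sigma\}.$$

In both cases $\mathcal Z$ contains every $z$ in the statement. It depends only on the coefficients in $[-n_*,n_*)$. It has at most $C\ell$ components, since it is cut out of $\mathcal I$ by a trigonometric polynomial of degree $O(\ell)$.

We claim that $\mathbb P\{z\in\mathcal Z\}\le Ce^{-4\ell}$ for fixed $z$, if $C_0$ is large. For $\mathcal C$ this follows from Lemma 4.1 and (3.2). For $\mathcal E$, $z\in\mathcal Z$ gives a unit vector $v$ with $|T_\pm v|\le2e^{\ell/2}$. Suppose $\|T_+\|\le\|T_-\|$, and let $u$ be a unit vector most contracted by $T_-$. The sine of the angle between $u$ and $v$ is at most $2e^{\ell/2}/\|T_-\|$, so $|T_+u|\le4e^{\ell/2}$. Since $u$ is independent of $T_+$, Lemma 4.1 applies. The other case is symmetric, and the claim follows.

By Fubini's theorem and Markov's inequality, $\mathcal Z$ has length at most $e^{-3\ell}$ outside an event of probability $Ce^{-\ell}$. Choose one point in each component. At each chosen point, consider the two orbits $w_n$ with $w_{n_*}=\pm1$. By independence, Lemma 4.1 and a union bound, all these orbits satisfy

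$$|G'_{i,n}(w_i)|\le e^{\ell-c(n-i)}\qquad(n_*\le i\le n\le\ell^3),$$

outside an event of probability $Ce^{-c\ell}$. By Lemma 5.1, the same bound, doubled, holds at every $z\in\mathcal Z$.

Given $v$, choose the orbit with $w_{n_*}\ne\xi_{n_*}$. Let $n_*\le i\le\ell^2$ and $G=G_{i,\ell^3}$. By (3.3) and (3.4),

$$\frac1{|\xi_i-w_i|}\le Ce^\ell+\frac1{|\xi_i-w_i|}\left|\frac{G'(w_i)}{G'(\xi_i)}\right|^{1/2}.$$

Here $|G'(w_i)|\le e^{-c\ell^3}$, while $|G'(\xi_i)|\ge e^{-C\ell^2}$ by (3.2). Hence $|\xi_i-w_i|\ge ce^{-\ell}$. Now (3.2) and (3.4) give (5.1) for $n_*\le i\le n\le\ell^2$. The sites below $n_*$ cost a factor $e^{C\ell}$. The negative direction is identical. ∎

**Remark 1.** This proof works on any closed arc avoiding $\mathcal D$. For $\mathcal C_\omega$, orthonormality gives $\sum(n+1)^{-2}|\varphi_n(z)|^2<\infty$ for $\eta_\omega$-a.e. $z$. Applying the lemma at all large scales shows that each such $z\notin\mathcal D$ is an eigenvalue. So $\eta_\omega$ is almost surely pure point. As $\delta_0$ is cyclic, so is the spectrum of $\mathcal C_\omega$.

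Put $Q=e^\ell$. Call an eigenvalue $z\in\mathcal I$ *heavy* if $m(z)\ge1/Q$.

**Lemma 5.3.** *Let $\omega\in\Omega_\ell$.*

1. *The normalized solution of a heavy eigenvalue satisfies (5.1), and $|v_n|\le e^{-c|n|}$ for $|n|\ge C\ell$.*
2. *The eigenvalues in $\mathcal I$ that are not heavy have total mass at most $C\ell e^{-\ell}$.*
3. *Every tuple of distinct heavy eigenvalues has $\Delta\ge Q^{-C}$.*

*Proof.* (1) Apply Lemma 5.2 at the scales $\ell$ and $\max(\ell,\lceil|n|^{1/2}\rceil)$.

(2) By (1) and Bessel's inequality, for each $\ell'\ge\ell$ at most $C\ell'$ eigenvalues in $\mathcal I$ have mass at least $e^{-\ell'}$. Sum over $\ell'$.

(3) We use a Wronskian argument, as in [18]. Let $v,v'$ obey (3.1) at $z,z'$ and be square summable on $n\geq0$. Choose the roots so that $|\zeta-\zeta'|\le|z-z'|$. One step changes $\operatorname{Im}(\bar v_nv_n')$ by at most $|z-z'||v_n||v_n'|$. Hence

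$$|\operatorname{Im}(\bar v_0v_0')|\le|z-z'|\,\|v\|\,\|v'\|.\tag{5.2}$$

For two heavy eigenvalues, this gives a real $t$ with $|t|\le Q$ and $|v_0'-tv_0|\le Q|z-z'|$. Choose also the roots of $\zeta,\zeta'$ close together. By (3.1) and Lemma 3.1, the restriction of $\Psi'-t\Psi$ to $|n|\le C\ell$ has norm at most $Q^C|z-z'|$. By (1) and orthogonality, that norm is at least $1/2$. So $|z-z'|\ge Q^{-C}$.

If $S$ is collinear, we must also bound $|\bar z-z'|$. When $S^*$ is collinear, this is at least $c$ by admissibility. Otherwise $\mathcal U=\mathcal C$ and $-1$ is off the line, so $|h_z(1)-1|\ge c$ on $\mathcal I$ by Lemma 3.2. The sequence $H_zv$ obeys (3.1) at $\bar z$ with initial phase $h_z(1)$, while $v'$ has initial phase $1$. Then (5.2) gives $|\bar z-z'|\ge c/Q$. ∎

### 5.3. Equations for an eigenvalue and its mass

Put $L=\ell^2$. For $w\in\{1,-1\}$, consider the rational functions

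$$w_n(y)=G_n^y(w),\qquad D_n(y)=(G_n^y)'(w),\qquad X_n(y)=\mathcal NG_n^y(w).$$

For $\mathcal E$ put $B=X_{-L}$. For $\mathcal C$ take $w=-1$ and put $B=1/2$. In both cases let

$$A(y)=\frac{y}{B(y)(1+wB(y))}.$$

**Lemma 5.4.** *Let $\omega\in\Omega_\ell$, let $z$ be heavy, and choose $w$ with $|w-\xi_0|\ge1$. There is a constant $C_1$ such that, on the disk $|y-z|\le Q^{-C_1}$ and for $0\le n\le L$, these functions are analytic and*

$$|w_n|,\,|X_n|,\,|B|\le Q^C,\qquad c\le|A|\le C,\qquad |X_L-X_n|\le Q^C|D_n|,\qquad \tfrac12\le\Big|\frac{D_n(y)}{D_n(z)}\Big|\le2.$$

*Moreover, $e^{-Cn}\le|D_n(z)|\le Q^Ce^{-cn}$, and*

$$(X_L-B)(z)=O(e^{-cL}),\qquad A(z)(\dot X_L-\dot B)(z)=\frac1{m(z)}+O(e^{-cL}).\tag{5.3}$$

*Proof.* First work at $y=z$. Apply (3.3) to $G_n$, with the roles of $\xi_0$ and $w$ exchanged. By (3.2), (3.5) and (5.1),

$$|w_n-\xi_n|^{-1}\le C\sum_{0\le i\le n}|v_n|^2/|v_i|^2\le Q^C.$$

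Then (3.4) and (5.1) give $|G'_{i,n}(w_i)|\le Q^Ce^{-c(n-i)}$. The negative direction is the same. Lemma 5.1 now gives all the bounds except (5.3) and the one on $A$. The lower bound on $|D_n(z)|$ holds because one-step derivatives are bounded below.

Keep $\xi_{\pm L}$ at their values for $z$, and put $\xi^\pm(y)=G^y_{\pm L,0}(\xi_{\pm L})$. For $\mathcal C$, put $\xi^-=1$ instead. Let $\Phi^\pm=1/(\xi^\pm-w)$. By (3.3),

$$\Phi^+=X_L+\frac{D_L}{\xi_L-w_L}=X_L+O(e^{-cL})$$

on a disk of radius $Q^{-C}$. Likewise $\Phi^-=B+O(e^{-cL})$. Cauchy's estimates give the same relations for the derivatives at $z$.

Both $\Phi^\pm(z)$ equal $\Phi:=1/(\xi_0-w)$, which proves the first equation in (5.3). The number $\Phi(1+w\Phi)=\Phi^2\xi_0$ has modulus in $[1/4,1]$. This gives the bound on $A$, after increasing $C_1$.

Let $\xi_n(y)$ be any analytic family of orbits that agrees with the phases of $v$ at $y=z$, and put $\beta_n=z\dot\xi_n(z)/\xi_n(z)$. The value $g^y_\alpha(w)$ depends only on the product $yw$, and $g_\alpha^z$ preserves the oriented circle. So (3.2) gives

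$$|v_{n+1}|^2\beta_{n+1}=|v_n|^2(\beta_n+1).$$

Summing this along the two families that define $\xi^\pm$ yields

$$z(\dot\Phi^+-\dot\Phi^-)(z)=\frac{\Phi^2\xi_0}{|v_0|^2}\sum_{-L\le n<L}|v_n|^2.$$

The sum is $1+O(e^{-cL})$ by Lemma 5.3(1), and $|v_0|^2=m(z)\ge1/Q$. The second equation in (5.3) follows. ∎

### 5.4. Elimination of resonances

*Proof of Theorem 3.* Let $N=K\ell$, where the large integer $K$ is chosen at the end. The constants $C,c$ below do not depend on $K$, provided $\ell$ is large in terms of $K$. Assume $\epsilon\le e^{-C_2N}$, with $C_2$ a large constant.

Let $\mathcal B$ be the event that $\omega\in\Omega_\ell$ and some tuple of distinct heavy eigenvalues satisfies

$$|F|\le\epsilon,\qquad \min_j|\nabla_jF|\ge1/Q.\tag{5.4}$$

We show that $\mathbb P(\mathcal B)\le e^{-\ell}$.

*Step 1: conditioning.* Divide $\mathcal I$ into arcs of length at most $Q^{-C_3}$, with $C_3$ large and independent of $K$. The *label* of a tuple records, for each $j$, the arc containing $z_j$ and a sign $w$ as in Lemma 5.4. There are at most $Q^C$ labels.

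Fix a label and the coefficients $(\alpha_n)_{n<N}$. Consider the continuations $(\alpha_n)_{n\ge N}$ for which $\mathcal B$ occurs with this label. If there are any, fix one as a reference, with data $(z_j^0,m_j^0)$. Let $(z_j,m_j)$ be the data of any such continuation.

*Step 2: linearization.* Fix $j$ and drop it from the notation. The functions $A$, $D_N$, $w_N$ and $E:=X_N-B$ do not depend on the continuation. By (3.5),

$$X_L-B=E+Y,\qquad Y=D_NZ,\qquad Z(y)=\mathcal NG^y_{N,L}(w_N(y)).$$

Put $\sigma=|D_N(z^0)|$. Then $e^{-CN}\le\sigma\le Q^Ce^{-cN}$. In particular $\epsilon\le\sigma^2$, and $e^{-cL}\le\sigma^2$ for large $\ell$.

Apply Lemma 5.4 and Cauchy's estimates on the disk $|y-z^0|\le Q^{-C_1}/4$. There $A,E,w_N$ and their first three derivatives are $O(Q^C)$, while $Y,D_N$ and their first two derivatives are $O(Q^C\sigma)$.

For large $K$, the second equation in (5.3), applied to the reference, gives $|\dot E(z^0)|\ge c$. Since $C_3$ is large, it follows that $|E(z)-E(z^0)|\ge c|z-z^0|$. The first equation in (5.3), applied to both continuations, then gives $|z-z^0|\le Q^C\sigma$. Expanding (5.3) at $z^0$, we obtain

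$$\begin{aligned}0&=E+\dot E\,(z-z^0)+Y+O(Q^C\sigma^2),\\ 1/m&=A\dot E+(\dot A\dot E+A\ddot E)(z-z^0)+A\dot Y+O(Q^C\sigma^2),\end{aligned}$$

where all functions are evaluated at $z^0$.

The same equations hold for the reference. Hence $1/m-1/m^0$ and $m-m^0$ are $O(Q^C\sigma)$, and

$$m-m^0=-(m^0)^2(1/m-1/m^0)+O(Q^C\sigma^2).$$

Substituting $Y=D_NZ$ gives

$$\binom{z-z^0}{m-m^0}=b+\sigma\,\mathsf T\binom{Z(z^0)}{\dot Z(z^0)}+O(Q^C\sigma^2).\tag{5.5}$$

The vector $b$ and the matrix $\mathsf T$ are the same for all continuations. The matrix is lower triangular, with entries $O(Q^C)$ and diagonal entries

$$-\frac{D_N}{\sigma\dot E},\qquad -\frac{(m^0)^2AD_N}{\sigma}.$$

Both have modulus at least $Q^{-C}$, so $\|\mathsf T^{-1}\|\le Q^C$.

*Step 3: non-concentration.* Let $\sigma_*=\max_j\sigma_j$. Expand $F$ at the reference data, insert (5.5), use $|F|\le\epsilon$, and divide by $\sigma_*$. This gives

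$$\Big|a+\sum_j\big(p_jZ_j(z_j^0)+q_j\dot Z_j(z_j^0)\big)\Big|\le Q^C\sigma_*\le Q^Ce^{-cN}.\tag{5.6}$$

Here $a$ and $(p_j,q_j)=(\sigma_j/\sigma_*)\,\nabla_jF\cdot\mathsf T_j$ are the same for all continuations, the gradient being taken at the reference. For an index with $\sigma_j=\sigma_*$, (5.4) gives $|p_j|+|q_j|\ge Q^{-C}$.

By Lemma 5.3(3), the points $z_j^0$ have $\Delta\ge Q^{-C}$. At each of them $|w_N|=1$ and $|\dot w_N|\le Q^C$. So Proposition 4.2 applies to the coefficients $(\alpha_n)_{n\ge N}$, with $P=Q^C$ and $n=L-N$. It shows that (5.6) has conditional probability at most $Q^Ce^{-cN}$.

Sum over labels and integrate over $(\alpha_n)_{n<N}$. Then $\mathbb P(\mathcal B)\le Q^Ce^{-cK\ell}$, which is at most $e^{-\ell}$ once $K$ is fixed large enough.

*Step 4: conclusion.* For small $\epsilon$, take $\ell=\lfloor\log(1/\epsilon)/(C_2K)\rfloor$. By Lemma 5.3(2), the set (5.4) has $\nu_k$-measure at most

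$$\mathbb P(\Omega_\ell^c)+Ck\ell e^{-\ell}+\mathbb P(\mathcal B)\le Ce^{-c\ell}.$$

Choose $\kappa_0$ so small that $\epsilon^{\kappa_0}\ge\max(e^{-\ell},e^{-c\ell})$. The remaining values of $\epsilon$ are covered by increasing $C$. ∎

## Appendix A. The group generated by the transfer matrices

The first lemma locates the points where Furstenberg's theorem can fail; compare [1, Section 4.3] and [3, Section 12.6]. Write $\zeta=e^{i\theta/2}$ with $\theta\in(-\pi,\pi]$.

**Lemma A.1.** *For $z\in\partial\mathbb D$, the group generated by $M_z(\alpha)$, $\alpha\in S$, is noncompact. If it has a finite orbit on the Riemann sphere, then $S$ is collinear and $z\in\mathcal D$. If the orbit of $1$ is finite, then $S\cup\{-1\}$ is collinear.*

*Proof.* For $\alpha\ne\beta$,

$$\operatorname{tr}\big(M_z(\alpha)M_z(\beta)^{-1}\big)=\frac{\rho_\alpha^2+\rho_\beta^2+|\alpha-\beta|^2}{\rho_\alpha\rho_\beta}>2.$$

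So the group contains a hyperbolic element. A finite orbit consists of one or both of its fixed points, which lie on $\partial\mathbb D$.

If the orbit is $\{w\}$, then $\bar\alpha-\alpha zw^2=(z-1)w$ for all $\alpha\in S$. This is the line $\operatorname{Im}(\alpha\zeta w)=-\sin(\theta/2)$, at distance $|z-1|/2$ from $0$. It contains $-1$ when $w=1$.

If the orbit is $\{w_1,w_2\}$, some generator exchanges the two points. Its trace $2\cos(\theta/2)/\rho$ then vanishes, so $z=-1$. At $z=-1$ no generator fixes a point of $\partial\mathbb D$, so all of them exchange $w_1$ and $w_2$. Thus $\bar\alpha+\alpha w_1w_2=-(w_1+w_2)$ on $S$. This is a line, and it contains $-1$ when $w_1=1$. ∎

**Lemma A.2.** *If $S\cup\{-1\}$ is not collinear, a fixed $z\in\partial\mathbb D$ is almost surely not an eigenvalue of $\mathcal C_\omega$.*

*Proof.* Let $p(w)$ be the probability that the sequence (3.1) with $\xi_0=w$ is square summable on $n\ge0$. These events are disjoint, so $\sum_wp(w)\le1$. Also $p(w)=\int p(g_\alpha w)\,d\mu(\alpha)$.

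List the positive values of $p$ in decreasing order. The top level set is finite, and by the integral equation it is permuted by almost every generator, hence by all of them. Remove it and repeat. Every positive level set is therefore finite and invariant. By Lemma A.1, $p(1)=0$. ∎

**Lemma A.3.** *Let $\mathbf y\in\mathcal J^{2k}$, and choose a square root of $J$ in $R$. The matrices $M_J(\alpha)$, $\alpha\in S$, generate a Zariski dense subgroup of the complex algebraic group $SL_2(R)$.*

*Proof.* Direct multiplication gives

$$\begin{aligned}\rho\operatorname{tr}M_z(\alpha)&=2\cos(\theta/2),\\ \rho_1\rho_2\rho_3\operatorname{tr}\big(M_z(\alpha_1)M_z(\alpha_2)M_z(\alpha_3)\big)&=2\cos(3\theta/2)+2\operatorname{Re}(e^{i\theta/2}\mathsf A),\end{aligned}\tag{A.1}$$

where $\mathsf A=\bar\alpha_1\alpha_2+\bar\alpha_2\alpha_3+\bar\alpha_3\alpha_1$. Its imaginary part is twice the signed area of the triangle $\alpha_1\alpha_2\alpha_3$.

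Write $R=\prod_{i=1}^qR_i$, with one factor $R_i\cong\mathbb C[t]/(t^{r_i})$ for each distinct entry of $\mathbf y$. Let $\mathsf G$ be the Zariski closure, and $\bar{\mathsf G}$ its image in $SL_2(\mathbb C)^q$ under $t\mapsto0$.

*One point.* A proper algebraic subgroup of $SL_2(\mathbb C)$ has a finite orbit on the sphere. By Lemma A.1, $\bar{\mathsf G}$ maps onto each factor.

*Distinct points.* Suppose $\bar{\mathsf G}$ does not map onto the pair of factors belonging to $z\ne z'$. By Goursat's lemma, its image in $PGL_2\times PGL_2$ is the graph of an algebraic automorphism, which is inner. So the $M_{z'}(\alpha)$ are simultaneously conjugate to $\pm M_z(\alpha)$, with signs that may depend on $\alpha$.

The first line of (A.1) forces $\theta'=-\theta$ with $\theta\ne0,\pi$, and all signs to be $+$. The second line then forces $\operatorname{Im}\mathsf A=0$ for all triples in $S$. So $S$ is collinear and $z'=\bar z$, which the definition of $\mathcal J$ excludes.

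Hence $\bar{\mathsf G}$ maps onto every pair of factors. Since $SL_2(\mathbb C)$ is perfect, taking iterated commutators shows that $\bar{\mathsf G}$ contains each factor (Ribet's lemma). Thus $\bar{\mathsf G}=SL_2(\mathbb C)^q$.

*Repeated points.* The kernel of $\mathsf G\to\bar{\mathsf G}$ is unipotent, so $\mathsf G$ is connected. By the Levi–Malcev theorem, after a conjugation in $SL_2(R)$ its Lie algebra $\mathfrak g$ contains $\mathfrak s=\bigoplus_i\mathfrak{sl}_2\otimes1_{R_i}$.

The isotypic components of $\mathfrak{sl}_2(R)$ under $\mathfrak s$ are the spaces $\mathfrak{sl}_2\otimes R_i$. So $\mathfrak g=\bigoplus_i\mathfrak{sl}_2\otimes B_i$ for subspaces $B_i\subset R_i$ containing $1$. Closure under brackets makes each $B_i$ a subalgebra. Hence $\mathsf G\subset SL_2(\prod B_i)$, and $B_i$ contains the Taylor expansions of the traces in (A.1) at the $i$-th point.

At a point $z\ne1$, the first trace has nonzero derivative. The point $z=1$ belongs to $\mathcal J$ only if $S$ is not collinear, and then some triple trace has nonzero derivative there. An element of $\mathbb C[t]/(t^{r_i})$ with nonzero linear term generates that unital algebra. So $B_i=R_i$ for all $i$, and $\mathsf G=SL_2(R)$. ∎
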